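# Certified Watermark Removal Trades Random Bits for Image Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Regeneration attacks certifiably remove every watermark of $\ell_2$ size $\Delta$ by adding Gaussian noise and then denoising. We determine how well any attack can do when its randomness is limited to $M$ equally likely seeds. The watermark designer knows the attack but not the seed that will be drawn.

Suppose that images in $\mathbb R^n$ contain an independent Gaussian component of standard deviation $s$ per pixel, and that $n$ is large. The least distortion needed for certified removal on most images is then $\Theta(\Delta\sqrt n+\Delta n/\sqrt M)$, provided this quantity is $O(s\sqrt n)$. So, up to constant factors, each random bit halves the squared error until there are $\log_2 n$ bits. The lower bound comes from a blind watermark whose detector does not depend on the attack.

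We also bound the payload that survives distortion $r$. Assume $\rho=\Delta/r\to0$, $r=o(s\sqrt n)$, and a payload of $\omega(\log n)$. To first order, the payload is $n\rho/\sqrt M$ nats when $M\rho^2\to0$, and $n\rho^2/2$ nats when $M\rho^2\to\infty$. Between these regimes we determine it within a factor of four. We make no claim of computational efficiency.

## 1 Introduction

Zhao et al. [1] proved that pixel-level invisible watermarks can be removed with a certificate. Their attack embeds the image, adds Gaussian noise and reconstructs. Afterwards, no detector can reliably tell whether the input was an image $x$ or a watermarked version within distance $\Delta$. With the identity embedding and no denoising, this moves the image by about $\Delta\sqrt n$.

Many ways of erasing a watermark draw no fresh noise. Examples are JPEG, learned codecs that round their latents, and diffusion pipelines run with a fixed seed. In their Appendix A, Zhao et al. observe that quantization works in practice but lacks their certificate. They regard randomization as essential, and leave randomized quantization for future work. This raises a quantitative question:

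> *How much randomness does certified removal need, and what does it cost to use less?*

We answer it for images that contain some independent Gaussian noise, in the range where the attack's distortion is smaller than that noise. The rest of the image distribution is arbitrary. In this range a deterministic attack pays a factor of order $\sqrt n$ more distortion than a fully randomized one, however good its generative model is. An attack with $M$ seeds pays a factor of order $\sqrt{1+n/M}$.

Our contributions are as follows.

- **An attack with few seeds.** For any image distribution, the Gaussian step of regeneration can be replaced by $M$ fixed quantizers. Inflating the noise level by $O(\sqrt{1+n/M})$ retains a total-variation certificate on most images (Theorem 1).
- **A matching watermark.** For images with a Gaussian component, we construct a watermark that survives any given $M$-seed attack of smaller distortion. Only the embedder depends on the attack (Theorem 2 and Corollary 3).
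- **The surviving payload.** For weak watermarks on these images, with payload $\omega(\log n)$, we find the leading constant both when seeds are scarce and when they are plentiful (Theorem 4). When they are scarce, doubling their number divides the payload by $\sqrt2$.

## 2 Related Work and Background

### 2.1 Related Work

**Watermarking games.** Cohen and Lapidoth [2] and Moulin and O'Sullivan [3] computed watermarking capacities against attackers with unrestricted randomness. For a Gaussian host of large variance and almost-sure distortion constraints, the capacity approaches $\frac12\log(1+\rho^2)$ per coordinate [2]. Our term $n\rho^2/2$ is this known value. The term $n\rho/\sqrt M$ and the crossover at $M\asymp\rho^{-2}$ are, to our knowledge, new. Recent capacity results for regeneration [4] also place no limit on the attacker's randomness.

**Stable rounding.** The two ends of our trade-off have geometric precedents. With unlimited randomness, Euclidean space has random partitions whose cells are only about $\sqrt n$ times larger than the perturbations they tolerate [5, 6]. For a single partition into cells of diameter $D$, Vander Woude et al. [7] show that some ball of radius $\Delta$ meets at least $(1+2\Delta/D)^n$ cells. This is the closest earlier lower bound. It concerns one deterministic map at one point. We must steer most of $M$ maps with a single perturbation, at a typical image, for a detector that sees neither the original nor the seed. Work on the randomness complexity of differential privacy [8, 9, 10] uses related rounding ideas for guarantees on worst-case inputs.

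**Borrowed tools.** Our attack is built from the Poisson functional representation of Li and El Gamal [11]. Our watermark combines dirty-paper coding [12, 13] with a green list, as used for text in [14]. Its analysis uses a planting argument in the style of proofs of the spread lemma [15, 16]. It also uses the forward–backward martingale decomposition of Lyons and Zheng [17], which was applied to metric geometry in [18].

### 2.2 Problem Setup

Images are vectors in $\mathbb R^n$, $|\cdot|$ is the Euclidean norm, and logarithms are natural unless marked otherwise. The clean image is $X\sim P$. We call $P$ **$s$-noisy** if
$$X=X_0+sG_0,$$
where $X_0$ is arbitrary and $G_0\sim\mathcal N(0,I_n)$ is independent of it.

**Definition ($M$-seed attack).** An $M$-seed attack is a tuple $q=(q_1,\dots,q_M)$ of Borel maps $\mathbb R^n\to\mathbb R^n$. On input $y$ it returns $q_I(y)$, where the seed $I$ is uniform on $\{1,\dots,M\}$ and independent of everything else. Its distortion on clean images is described by
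$$\tau_q(r)=\Pr\big(|q_I(X)-X|>r\big).$$

**Definition (Certified removal).** The attack is $(\Delta,\varepsilon)$-certified on $P$ if there is a set of images of probability at least $1-\varepsilon$ with the following property. For every $x$ in the set and every $y$ with $|y-x|\le\Delta$, the laws of $q_I(x)$ and $q_I(y)$ are within total variation distance $\varepsilon$.

On that set of images, this is the $f$-Certified-Watermark-Free property of [1] with $f(\epsilon_1)=\max\{0,1-\varepsilon-\epsilon_1\}$.

**Watermarker's capabilities.** The embedder and detector share a random key, independent of the image and hidden from the attacker. The embedder may use private randomness, and it knows $P$ and $q_1,\dots,q_M$, but not $I$. It is **$\Delta$-invisible** if its output $x_w$ always satisfies $|x_w-x|\le\Delta$. A detector is **blind** if it sees only the key and the image under test.

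**Adversary's objective.** The adversary wants to defeat all $\Delta$-invisible watermarks while keeping $\tau_q(r)$ small, for $r$ as small as possible.

## 3 The Proposed Attack and Watermark

### 3.1 The Attack: Frozen Gaussian Noise

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_n)$. Draw a Poisson process $\{(z_j,t_j)\}$ on $\mathbb R^n\times(0,\infty)$ with Lebesgue intensity. Give point $j$ the score
$$\ell_j(y)=\log t_j-\log\varphi_\sigma(z_j-y).$$
Let $g(y)$ be the $z_j$ of least score, breaking ties by the smaller $t_j$. This is well defined almost surely: for each bounded set of $y$'s, only finitely many points ever score below a given level.

Draw $M$ independent copies $g_1,\dots,g_M$. Once drawn, these are fixed and public quantizers. The only remaining randomness is the choice of one of them.

### 3.2 The Watermark: Shortening a Robust Mark

Fix a target distortion $r$, a level $\kappa>0$ and a slack $\eta\in(0,1)$. Put
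$$h=(1+\eta)\,r\sqrt{2\kappa/n},\qquad \beta=r^2/h.$$
Let $[\cdot]$ denote rounding to a fixed grid $\mathcal U$, fine enough that points move by at most $r/n$.

**Key.** The key has two independent parts:

- a Poisson process $\Pi$ in $\mathbb R^n$, with one expected point per ball of radius $\beta$;
- independent labels $N_u\in\{0,1,2,\dots\}$ for $u\in\mathcal U$, with $\Pr(N_u\ge j)=e^{-\kappa j}$.

Call $u$ *green* if $N_u\ge1$.

**Detector.** Round the image to $u\in\mathcal U$. Accept if $u$ is green, or if $u$ passes the *codebook test* $\operatorname{dist}(u,\Pi)\le\beta e^{-\kappa/n}$.

**Embedder.** Let $\operatorname{mult}_u(y)=\#\{i:[q_i(y)]=u\}$. Define $\lambda\in(0,1)$ by $s^2(1-\lambda^2)=h^2/n$, which is possible under the hypotheses of Theorem 2.

> **Algorithm 1.** Input: an image $x$.
> 1. Sample $X_0$ from its conditional law given $X=x$. Set $Z=X_0+\lambda(x-X_0)$.
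> 2. Let $V$ be the unit vector from $Z$ toward the nearest point of $\Pi$. Draw $R\sim\chi_n$ and set $Y=Z+(h/\sqrt n)RV$.
> 3. Let $S=\{y:\operatorname{mult}_u(y)\le N_u+\operatorname{mult}_u(Y)\text{ for all }u\in\mathcal U\}$.
> 4. Return a point of $S$ at distance less than $\Delta$ from $x$. If there is none, return $x$.

Steps 1 and 2 produce a conventional robust watermark $Y$, at distance about $h$ from $x$. Steps 3 and 4 shorten it. An output that is not green occurs no more often for a point of $S$ than for $Y$, so every point of $S$ is at least as detectable as $Y$. Yet $S$ carries at most $M\kappa$ nats of information about $Y$. We will show that this brings $S$ within about $h\sqrt{M\kappa/(2n)}$ of $x$.

## 4 Theoretical Analysis

All proofs are in Appendix B.

### 4.1 Certified Removal with Few Seeds

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $\sigma\ge30\,\varepsilon^{-5/2}\Delta\sqrt{1+n/M}$. For every fixed $x$, over the draw of $g_1,\dots,g_M$:*

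1. *each $g_i(x)$ has law $\mathcal N(x,\sigma^2I_n)$;*
2. *with probability at least $1-\varepsilon$, every $y$ with $|y-x|\le\Delta$ satisfies $\#\{i:g_i(y)\ne g_i(x)\}<\varepsilon M$.*

The second statement holds for all $y$ at once, so it covers watermarks designed after the quantizers are published. Both statements can be averaged over any image distribution. By the first, following $g_i$ with a denoiser gives, on average over the draw, exactly the quality of ordinary regeneration at noise level $\sigma$.

### 4.2 A Lower Bound for Every Attack

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $P$ be $s$-noisy, and suppose that*
$$0<r\le cs\sqrt n,\qquad 1/c\le\kappa\le cn,\qquad \Delta\ge(1+\varepsilon)\,r\,\min\Big\{\sqrt{\frac{2\kappa}{n}},\ \frac{\kappa\sqrt M}{n}\Big\}.$$
*Use the scheme of Section 3.2 with $\eta=\varepsilon/4$. Its blind detector accepts each fixed image with probability at most $2e^{-\kappa}$ over the key. For every $M$-seed attack $q$, its embedder is $\Delta$-invisible and*
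$$\Pr\big(q_I(X_w)\text{ is accepted}\big)\ge1-\varepsilon-\tau_q(r).$$

The theorem assumes nothing about the structure or smoothness of the attack. It constrains the attack's distortion only on clean images.

Let $r^*$ be the infimum of those $r$ for which some $M$-seed attack has $\tau_q(r)\le\frac1{10}$ and is $(\Delta,\frac1{10})$-certified on $P$.

**Corollary 3.** *There are absolute constants $c_1,c_2,n_0>0$ such that, for all $n\ge n_0$, all $M\ge1$ and $\Delta>0$, and every $s$-noisy $P$,*
$$c_1\min\Big\{s\sqrt n,\ \Delta\Big(\sqrt n+\frac n{\sqrt M}\Big)\Big\}\le r^*\le c_2\,\Delta\Big(\sqrt n+\frac n{\sqrt M}\Big).$$
*For $P=\mathcal N(0,s^2I_n)$, the lower bound is tight up to a constant for all $s$, $\Delta$ and $M$.*

Thus, when $\Delta n=O(s\sqrt n)$, an attack with $j$ random bits has optimal squared distortion $\Theta(\Delta^2n^22^{-j})$ for $j\le\log_2n$. Further bits gain only a constant factor.

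### 4.3 The Surviving Payload

Now let the embedder encode a uniformly random message from a set of size $K$. All parameters may depend on $n$. Put
$$\rho=\frac\Delta r,\qquad a=\frac{n\rho^2}2,\qquad b=\frac{n\rho}{\sqrt M}.$$

**Theorem 4.** *Let $n\to\infty$ with $\rho\to0$ and $(a+b)/\log n\to\infty$. Fix $\eta\in(0,1)$.*

1. *Suppose $P$ is $s$-noisy and $r=o(s\sqrt n)$. For every sequence of $M$-seed attacks with $\tau_q(r)\to0$, there are $\Delta$-invisible schemes with blind decoding, error probability tending to zero, and*
$$\log K\ge(1-\eta)\max\{a,b\}.$$
2. *For any $P$, there are $M$-seed attacks with $\tau_q(r)\to0$ against which every $\Delta$-invisible scheme with*
$$\log K\ge(1+\eta)\big(\sqrt a+\sqrt b\big)^2$$
*has error probability bounded away from zero. This holds even if the decoder sees the original image and the seed.*

Since $a/b=\rho\sqrt M/2$, the two bounds give the following payload under the hypotheses of part 1.

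| Number of seeds | Surviving payload (nats) |
|---|---|
| $M\rho^2\to0$ | $(1+o(1))\,n\rho/\sqrt M$ |
| $M\rho^2\to\infty$ | $(1+o(1))\,n\rho^2/2$ |
| in between | between $\max\{a,b\}$ and $4\max\{a,b\}$, to first order |

## 5 Conclusion

For images with a Gaussian component, and distortion below the size of that component, the cost of certified removal depends on the number of seeds through the factor $\sqrt{1+n/M}$. Frozen Gaussian noise attains this cost. No embedding, quantizer or generative model improves on it by more than a constant. The exact payload in the window $M\rho^2=\Theta(1)$ remains open, as does an efficient implementation of either construction.

## Appendix A. Additional Discussion in FAQ Style

**Is it fair to let the embedder know the attack?** A certificate must hold against all invisible watermarks, including those designed with the attack in mind. Here $M$ counts the possibilities that remain from the designer's point of view. A secret model or a secret pseudorandom key therefore counts toward $M$. An attacker who draws fresh noise is unaffected by the term $\Delta n/\sqrt M$.

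**Can the watermark be read when no attack takes place?** Yes, at the price of making the detector depend on the attack. The detector also runs the attack itself and tests that output. This at most doubles the false positive bound.

**What if the attack works in a latent space?** Suppose an embedding into $\mathbb R^d$ maps pairs at distance at most $\Delta$ to pairs at distance at most $L\Delta$. Apply Theorem 1 in the latent space, with $d$ and $L\Delta$ in place of $n$ and $\Delta$. The lower bound already covers such attacks, since it allows arbitrary maps.

**Is the Gaussian component needed?** Some such assumption is. If the clean images form a discrete set with gaps larger than $2\Delta$, rounding to the nearest one is deterministic, certified and free of distortion. We also treat pixels as real numbers, and do not model their storage at finite precision.

## Appendix B. Proofs of Technical Results

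We use two standard forms of Gaussian concentration. For $\Gamma\sim\mathcal N(0,I_n)$ and $z\ge0$,
$$\Pr(|\Gamma|\ge\sqrt n+z)\le e^{-z^2/2},\qquad \mathbb E e^{z|\Gamma|}\le e^{z\sqrt n+z^2/2}.\tag{1}$$

### B.1 Proof of Theorem 1

Scale so that $\sigma=1$, and write $\delta$ for the rescaled $\Delta$. Fix $x$ and consider one seed. Put $G_j=z_j-x$ and $\xi_j=e^{\ell_j(x)}$.

By the mapping theorem, the pairs $(G_j,\xi_j)$ form a Poisson process with intensity $\mathcal N(0,I_n)\otimes\mathrm{Leb}$. Order them so that $\xi_1<\xi_2<\cdots$. Then the $\xi_j$ are the arrival times of a unit-rate process, and the $G_j$ are i.i.d. standard Gaussians independent of them. Since $g(x)=x+G_1$, part 1 follows. We also have
$$\ell_j(x+v)=\ell_j(x)-\langle G_j,v\rangle+|v|^2/2.\tag{2}$$

Now add a subscript $i$ for the seed, and let $m=\lceil\varepsilon M\rceil$. Suppose some $v$ with $|v|\le\delta$ changes the output for every seed in a set $J$ of size $m$. Let $j_i\ge2$ be the new minimizer for seed $i$. By (2),
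$$w_i:=\log(\xi_{i,j_i}/\xi_{i,1})\le\langle G_{i,j_i}-G_{i,1},v\rangle .$$
Summing over $J$ gives
$$\sum_{i\in J}w_i\le\delta\sqrt{2m}\,|\Gamma|,\qquad \Gamma=\frac1{\sqrt{2m}}\sum_{i\in J}(G_{i,j_i}-G_{i,1}).\tag{3}$$
Call a choice of $J$ and $(j_i)_{i\in J}$ a *witness* if it satisfies (3). For each fixed choice, $\Gamma$ is standard Gaussian and independent of the arrival times.

Let $\theta=1+e^3/\varepsilon^2$. The hypothesis on $\sigma$ implies $\theta\delta\le\min\{1,\sqrt{m/(2n)}\}$. By Markov's inequality and (1), given the arrival times, a fixed choice is a witness with probability at most
$$e^{-\theta\sum w_i}\exp\big(\theta\delta\sqrt{2mn}+\theta^2\delta^2m\big)\le e^{2m}\prod_{i\in J}(\xi_{i,1}/\xi_{i,j_i})^\theta .$$
For each seed,
$$\mathbb E\sum_{j\ge2}(\xi_1/\xi_j)^\theta=\mathbb E\int_{\xi_1}^\infty(\xi_1/t)^\theta\,dt=\frac1{\theta-1}.$$
The seeds are independent, so the expected number of witnesses is at most
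$$\binom Mm\Big(\frac{e^2}{\theta-1}\Big)^m\le\Big(\frac{e^3}{\varepsilon(\theta-1)}\Big)^m=\varepsilon^m\le\varepsilon .$$
If there is no witness, every $v$ with $|v|\le\delta$ changes at most $m-1<\varepsilon M$ outputs. ∎

### B.2 The Shortening Lemma

**Lemma 5.** *Let $X_0$, $G_0$, $G$ and the labels $N=(N_u)$ of Section 3.2 be independent, with $G_0$ and $G$ standard Gaussian. For $T>0$, put $\lambda=e^{-T/(2s^2)}$ and*
$$X=X_0+sG_0,\qquad Y=X_0+s\big(\lambda G_0+\sqrt{1-\lambda^2}\,G\big).$$
*For any $M$-seed attack, define $S$ as in Step 3 of Algorithm 1. Then for every $\eta\in(0,1)$, with probability at least $1-2\eta$,*
$$\operatorname{dist}(X,S)\le\sqrt{TM\kappa/2}+\sqrt{2T\log(1/\eta)} .$$

*Proof.* Condition on $X_0$ and translate it to the origin. Realize $(Y,X)$ as $(W_0,W_T)$, where $W$ is independent of $N$ and is the stationary Ornstein–Uhlenbeck process with generator
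$$\mathcal L=\tfrac12\nabla^2-\tfrac1{2s^2}\,y\cdot\nabla .$$
The reversed path $\overline W_t=W_{T-t}$ has the same law as $W$.

*Planting.* Put $N'_u=N_u+\operatorname{mult}_u(Y)$. This has two properties.

(a) Given $W_0$, the labels $N'$ and the path $W$ are independent.

(b) The law of $(N',W)$ has density at most $e^{M\kappa}$ with respect to the law of $(N,W)$.

For (b), adding $j$ to one of our geometric labels gives a law with density $e^{\kappa j}\mathbf 1\{\cdot\ge j\}$ relative to the original. The multiplicities sum to $M$.

*Two martingales.* For a fixed label configuration $\nu$, let
$$S_\nu=\{y:\operatorname{mult}_u(y)\le\nu_u\text{ for all }u\},$$
so that $S=S_{N'}$. Each $S_\nu$ is a union of cells from the countable partition induced by $y\mapsto([q_i(y)])_{i\le M}$. Hence $\operatorname{dist}(y,S_\nu)$ is jointly measurable in $(y,\nu)$.

Let $f_\nu$ be this distance convolved with a fixed smooth probability density supported in a ball of radius $\zeta$ about the origin. Put $f_\nu=0$ if $S_\nu$ is empty. Then $|\nabla f_\nu|\le1$. For a path $w$, define
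$$F_\nu(w)=f_\nu(w_T)-f_\nu(w_0)-\int_0^T\mathcal Lf_\nu(w_t)\,dt .$$
By Itô's formula, $F_\nu(W)$ is the terminal value of a continuous martingale that starts at zero and has quadratic variation at most $T$. So for either sign and every $\alpha>0$,
$$\Pr\big(\pm F_\nu(W)>\sqrt{2T\alpha}\ \big|\ W_0\big)\le e^{-\alpha}.\tag{4}$$

Take $\alpha=\log(1/\eta)$. By (a) and (4),
$$\Pr\big(F_{N'}(W)>\sqrt{2T\alpha}\big)\le\eta .$$
By (b), reversibility, and (4) applied with $M\kappa+\alpha$,
$$\Pr\big(-F_{N'}(\overline W)>\sqrt{2T(M\kappa+\alpha)}\big)\le e^{M\kappa}e^{-M\kappa-\alpha}=\eta .$$
The time integrals cancel in the difference, which leaves
$$F_{N'}(W)-F_{N'}(\overline W)=2\big(f_{N'}(X)-f_{N'}(Y)\big).$$
Finally, $Y\in S$, so $f_{N'}(Y)\le\zeta$. With probability at least $1-2\eta$, therefore,
$$\operatorname{dist}(X,S)\le\tfrac12\sqrt{2T\alpha}+\tfrac12\sqrt{2T(M\kappa+\alpha)}+2\zeta .$$
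Use $\sqrt{M\kappa+\alpha}\le\sqrt{M\kappa}+\sqrt\alpha$ and let $\zeta\downarrow0$. ∎

### B.3 Proof of Theorem 2

A fixed grid point is green with probability $e^{-\kappa}$. A ball of radius $\beta e^{-\kappa/n}$ contains $e^{-\kappa}$ points of $\Pi$ in expectation. This proves the false positive bound.

Invisibility is enforced by Step 4. That step can be carried out measurably by searching a fixed countable dense subset of each cell.

It remains to bound the detection probability. If no constant $c$ worked, there would be a sequence of counterexamples with
$$\kappa\to\infty,\qquad \kappa/n\to0,\qquad r/(s\sqrt n)\to0 .$$
So it suffices to prove the bound eventually along every such sequence. We write $o_P$ and $O_P$ for orders in probability. Along the sequence,
$$\frac h\beta=\frac{h^2}{r^2}\to0,\qquad \frac{r}{h\sqrt n}\to0,\qquad \frac{\beta}{nh}=\frac{r^2}{nh^2}\to0,\qquad \frac{h^2}{ns^2}\to0.\tag{5}$$

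**Step 1: the law of $Y$.** Write the nearest point of $\Pi$ to $Z$ as $Z+DV$. The process $\Pi$ is stationary and isotropic. Hence $(D,V)$ is independent of $(X_0,X)$, the direction $V$ is uniform, and $(D/\beta)^n$ is a standard exponential variable.

It follows that $G=RV$ is standard Gaussian and independent of $(X_0,G_0,N)$. So $(X,Y)$ has the form required by Lemma 5, with
$$T=-s^2\log\big(1-h^2/(ns^2)\big)=(1+o(1))\,h^2/n .$$
In particular, $Y\sim P$.

**Step 2: $Y$ survives the attack.** Put $e=[q_I(Y)]-Y$, and let $\mathcal E$ be the event $|e|\le r(1+1/n)$. Since $Y\sim P$, we have $\Pr(\mathcal E^c)\le\tau_q(r)$. The estimates in this step are made on $\mathcal E$.

We first show that the attack cannot push far along $V$. The vectors
$$G_1=\lambda G_0+\sqrt{1-\lambda^2}\,G,\qquad G_2=\lambda G-\sqrt{1-\lambda^2}\,G_0$$
are independent standard Gaussians, and $G=\sqrt{1-\lambda^2}\,G_1+\lambda G_2$. Since $Y=X_0+sG_1$, the vector $e$ is a function of $(X_0,G_1,I)$ and is independent of $G_2$. Therefore
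$$|\langle e,G\rangle|\le |e|\,\frac{h}{s\sqrt n}\,|G_1|+|\langle e,G_2\rangle|=O_P(rh/s+r).$$
Divide by $R=(1+o_P(1))\sqrt n$ and use (5):
$$|\langle e,V\rangle|=O_P\Big(h\,\frac r{s\sqrt n}+\frac r{\sqrt n}\Big)=o_P(h).$$

Next, $D=\beta(1+O_P(1/n))=\beta+o_P(h)$. So
$$D':=D-hR/\sqrt n=\beta-h+o_P(h).$$
Using $\beta h=r^2$ and $h=o(\beta)$, we obtain
$$\big|[q_I(Y)]-(Z+DV)\big|^2=D'^2-2D'\langle e,V\rangle+|e|^2\le\beta^2-r^2+o_P(r^2).$$
The squared radius of the codebook test is
$$\beta^2e^{-2\kappa/n}\ge\beta^2-\frac{2\kappa\beta^2}n=\beta^2-\frac{r^2}{(1+\eta)^2}.$$
Hence $[q_I(Y)]$ fails the codebook test with probability at most $\tau_q(r)+o(1)$.

**Step 3: $S$ is close to $X$.** The vector $X-Y$ is centered Gaussian with covariance $2s^2(1-\lambda)I_n$, and $2s^2(1-\lambda)\le T$. Since $Y\in S$,
$$\operatorname{dist}(X,S)\le|X-Y|\le(1+o_P(1))(1+\eta)\,r\sqrt{2\kappa/n}.$$
Because $M\kappa\to\infty$, Lemma 5 also gives, with probability at least $1-2\eta$,
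$$\operatorname{dist}(X,S)\le(1+o(1))\,h\sqrt{\frac{M\kappa}{2n}}=(1+o(1))(1+\eta)\,\frac{r\kappa\sqrt M}n .$$
As $\eta<\varepsilon$, the embedder returns a point of $S$ with probability at least $1-2\eta-o(1)$.

**Step 4: every point of $S$ survives as well as $Y$.** A rejected grid point $u$ has $N_u=0$ and fails the codebook test. So for $y\in S$,
$$\#\{i:q_i(y)\text{ is rejected}\}=\sum_{u\text{ rejected}}\operatorname{mult}_u(y)\le\sum_{u\text{ rejected}}\operatorname{mult}_u(Y).$$
The last sum is at most the number of seeds for which $[q_i(Y)]$ fails the codebook test. Divide by $M$ and take expectations. By Steps 2 and 3, the rejection probability is at most $\tau_q(r)+2\eta+o(1)$. This is eventually below $\tau_q(r)+\varepsilon$. ∎

### B.4 Proof of Corollary 3

**Upper bound.** Apply Theorem 1 with $\varepsilon=1/20$ and the smallest permitted $\sigma$, and set $r=\sigma\sqrt{20n}$. Average over the draw of $g$. The $P$-measure of the images that have a witness has mean at most $1/20$. By Markov's inequality, so does $\tau_g(r)$. Some draw therefore makes their sum at most $1/10$. Outputs that agree on all but $\varepsilon M$ seeds are within total variation $\varepsilon$, so this draw is certified.

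For $P=\mathcal N(0,s^2I_n)$, the constant attack $q_i\equiv0$ also gives $r^*\le s\sqrt{10n}$.

**Lower bound.** Take $c\le1/10$ from Theorem 2 with $\varepsilon=1/10$. Set $\kappa=1/c$, $n_0=c^{-2}$ and $c_1=c/5$. Suppose $r>0$ is below the claimed lower bound. Since
$$\min\Big\{\sqrt{\frac{2\kappa}n},\frac{\kappa\sqrt M}n\Big\}\le\frac{4\kappa}{\sqrt n+n/\sqrt M},$$
the hypotheses of Theorem 2 hold.

If $\tau_q(r)\le1/10$, the detector accepts $q_I(X_w)$ with probability at least $0.8$. It accepts $q_I(X)$ with probability at most $2e^{-10}$, because $q_I(X)$ is independent of the key. For a $(\Delta,\frac1{10})$-certified attack, these two probabilities would differ by at most $0.2$. ∎

### B.5 Proof of Theorem 4

**Part 1.** Let $k=\max\{a,b\}$, $\kappa=(1-\eta/2)k$ and $K=\lceil e^{(1-\eta)k}\rceil$. Then $\kappa\to\infty$ and $\kappa/n\to0$. Moreover,
$$r\min\{\sqrt{2\kappa/n},\ \kappa\sqrt M/n\}\le\sqrt{1-\eta/2}\;\Delta .$$
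So Theorem 2 applies for each sufficiently small fixed $\varepsilon$ once $n$ is large. It therefore applies along some sequence $\varepsilon\to0$.

Give each message an independent key. Embed with the key of the chosen message, and decode to the unique message whose detector accepts. The other keys are independent of the attacked image. The error probability is thus at most $\varepsilon+\tau_q(r)+2Ke^{-\kappa}\to0$.

**Part 2.** Use the attack of Section 3.1 with $\sigma=r/(\sqrt n+n^{1/4})$. By (1), $\mathbb E\,\tau_g(r)\to0$. Scale so that $\sigma=1$. The watermark radius becomes $\delta=(1+o(1))\rho\sqrt n$, which is at most $\sqrt n$ for large $n$.

Fix a small $\gamma\in(0,1/2)$ and put
$$m=\lceil(1-\gamma)M\rceil,\qquad L=2+2\log n,\qquad a'=\delta^2/2,\qquad b'=\delta\sqrt{n/m}+L,$$
$$\ell=(1+\gamma)^2\big(\sqrt{a'}+\sqrt{b'}\big)^2 .$$
Since $L=o(a+b)$,
$$\ell\le(1+o(1))(1+\gamma)^2(1-\gamma)^{-1/2}\big(\sqrt a+\sqrt b\big)^2 .$$
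Choose $\gamma$ so small that $(1+\gamma)^2(1-\gamma)^{-1/2}<1+\eta$. Then $e^\ell/K\to0$.

Fix $x$. The *list* of seed $i$ is $\Lambda_i=\{z_{ij}:\ell_{ij}(x)\le\ell\}$, which has expected size $e^\ell$. We show that no watermark can push almost all seeds off their lists.

*Most seeds are regular.* Call seed $i$ regular if $\min_j\ell_{ij}(y)\le L$ for every $y$ with $|y-x|\le\delta$. Take an $n^{-1/2}$-net of this ball with at most $(3n)^n$ points. For a net point $y_0$, count the Poisson points with
$$\ell_{ij}(y_0)\le2\log n\quad\text{and}\quad|z_{ij}-y_0|^2\le2n .$$
This count is Poisson with mean at least $n^2/2$. By (2), any such point has score at most $2\log n+\sqrt2+1/(2n)\le L$ throughout the ball of radius $n^{-1/2}$ about $y_0$. So a seed is irregular with probability at most $(3n)^ne^{-n^2/2}=o(1)$.

*Regular seeds cannot leave their lists together.* Suppose $|v|\le\delta$, and $g_i(x+v)\notin\Lambda_i$ for every $i$ in a set $J$ of $m$ regular seeds. Let $j_i$ be the minimizers at $x+v$. Put $w_i=\ell_{i,j_i}(x)>\ell$, let $\bar w$ be the mean of the $w_i$, and set $\Gamma=m^{-1/2}\sum_{i\in J}G_{i,j_i}$. Regularity and (2) give
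$$\bar w-L+|v|^2/2\le|v|\,|\Gamma|/\sqrt m .$$
We have $\bar w-L\ge a'$. Hence $v\ne0$, and the function $t\mapsto(\bar w-L)/t+t/2$ is decreasing on $(0,\delta]$. It follows that
$$|\Gamma|-\sqrt n\ge\frac{\sqrt m}{\delta}\,(\bar w+a'-b').\tag{6}$$
Call a choice of $J$ and $(j_i)_{i\in J}$ an *escape* if all $w_i>\ell$ and (6) holds.

To bound the right side of (6), put $z=\sqrt{\bar w}/(1+\gamma)$, so that $z\ge\sqrt{a'}+\sqrt{b'}$. Then
$$z^2+a'-b'\ge2z\sqrt{a'}\qquad\text{and}\qquad\bar w-z^2\ge(2\gamma+\gamma^2)\,z\sqrt{a'}.$$
Adding these,
$$\bar w+a'-b'\ge2\sqrt{a'\bar w}\,\Big(1+\frac{\gamma^2}{2(1+\gamma)}\Big)\ge2\sqrt{a'\bar w\,(1+\gamma^2/2)} .$$

Given the scores at $x$, the vector $\Gamma$ is standard Gaussian for each fixed choice. By (1) and $\delta^2=2a'$, a choice with all $w_i>\ell$ is an escape with probability at most
$$\exp\Big(-(1+\gamma^2/2)\sum_{i\in J}w_i\Big).$$
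The scores at $x$ of each seed have intensity $e^w\,dw$, and $M\le2m$. So the expected number of escapes is at most
$$2^M\Big(\int_\ell^\infty e^{-\gamma^2w/2}\,dw\Big)^m\le\big(8\gamma^{-2}e^{-\gamma^2\ell/2}\big)^m=o(1).$$

*Decoding.* Fix $g$, $x$, the key, and the coins of the embedder and decoder. For seed $i$, at most $|\Lambda_i|$ messages can be decoded from outputs in $\Lambda_i$. If there is no escape, each message sends at most $m-1<(1-\gamma)M$ regular seeds off their lists. Over a uniform message and seed, the success probability is therefore at most $1-\gamma+\Psi(g,x)$, where
$$\Psi(g,x)=\mathbf 1\{\text{an escape exists}\}+\frac{\#\{\text{irregular seeds}\}}M+\frac1{MK}\sum_{i=1}^M|\Lambda_i| .$$
The function $\Psi$ does not depend on the embedder, the decoder or the key. Its expectation over $g$ is $o(1)$, uniformly in $x$. Hence some draw of $g$ has
$$\mathbb E_X\Psi(g,X)+\tau_g(r)=o(1).$$
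Against this fixed $M$-seed attack, every scheme has error probability at least $\gamma-o(1)$. ∎
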